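\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Aff}{\mathrm{Aff}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Watermarking Large Language Models\\ with Minimal Leakage via Stable Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
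A watermark key is shared with a detector who is not meant to learn the language model. Standard unbiased watermarks do not respect this separation: the Gumbel-max key reduces the error of extracting a $d$-parameter softmax layer from $N$ responses from order $\sqrt{d/N}$ to $d/N$. We determine exactly how much leakage detection requires. Among all unbiased watermarks whose key multiplies the information about the model by at most $L$, we find the best detection exponent in closed form, for every language model and every editing channel. A single watermark, built from positive stable random variables, attains it in all cases simultaneously, and no other watermark does. We also find the detection boundary, over all such watermarks, when the detector does not know the model and only a vanishing fraction of the tokens survives editing. The token-level version of our watermark attains this boundary. For $L=2$ it simply samples token $w$ with probability proportional to $(P_w/N_w)^2$, where the $N_w$ are keyed standard Gaussians.
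\end{abstract}

\section{Introduction}

Watermarking of large language models (LLMs) has moved from proposal to practice. Regulators ask that generated content be marked, major providers mark it \citep{dathathri,textgrain}, and recent designs allow part of the key to be published so that outsiders can run the detector \citep{milis,textseal2}. Providers also have good reason to guard the probabilities their models compute, since these can be used to recover parts of the model \citep{carlini,finlayson}. This paper studies the conflict between the two aims.

We use the framework of \citet{li2025}. Let $\cW$ be a finite vocabulary. At step $t$ the model produces a next-token-prediction (NTP) distribution $P_t$, and a decoder chooses the token $w_t$ using $P_t$ and a random key. The decoder is unbiased if, on average over the key, $w_t$ has law $P_t$. The detector receives the key and a text, and tests whether they are dependent.

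The Gumbel-max watermark \citep{aaronson} is unbiased, but its key determines the token. \citet{xie} asked for a decoder that is both unbiased and stochastic, and obtained one by maximal coupling. Their key consists of a green list $\cG\subset\cW$ and a uniform variable $\zeta_t$. The token is green exactly when $\zeta_t\le P_t(\cG)$, and private randomness chooses among the tokens of that color. Their tests do not use $P_t$, because the provider may wish to keep it secret.

The key, however, partly discloses it. Each token tells the detector on which side of the known number $\zeta_t$ the secret number $P_t(\cG)$ lies. A guess of $P_t(\cG)$ that is off by $\delta$ is contradicted after about $1/\delta$ tokens, whereas ordinary text typically requires $1/\delta^2$. Is this a defect of particular decoders, or a cost of detection itself? How much must an unbiased watermark reveal?

We answer this question exactly. Fix $L>1$ and put $\alpha=1/L$. Let the key assign to each token an independent positive stable variable $S_w$, with $\bE e^{-\lambda S_w}=e^{-\lambda^\alpha}$, and sample from
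\begin{equation}\label{eq:stable}
Q_P(w)=\frac{P_w^{L}S_w}{Z_P},\qquad Z_P=\sum_{v}P_v^{L}S_v .
\end{equation}
Like a soft green/red list \citep{kirchenbauer}, this rule adds a keyed offset to every logit. Lowering the temperature to $1/L$ removes the resulting bias exactly. We write $P(g)=\sum_wP_wg(w)$.

\begin{lemma}\label{lem:one}
For all distributions $P,P'$ on a finite set and all $g\ge0$ with $P(g)>0$,
\[
\bE\, Q_P=P,\qquad
\bE\,\KL(Q_{P'}\|Q_P)=L\,\KL(P'\|P),\qquad
\bE\log Q_P(g)=L\log P(g^{1/L}).
\]
\end{lemma}

By the second identity, one watermarked token together with its key is as informative about the model as $L$ ordinary tokens. We call $L$ the leakage factor. The third identity will show that no watermark with this leakage factor is more detectable.

To state the result, let $M$ be the law of the whole generated text $x$, and let $K(y\mid x)$ be the probability that the user turns $x$ into $y$. The editor $K$ may substitute, delete, reorder or paraphrase. The detector faces the following problem.
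\begin{enumerate}
\item[$H_0$:] the text $y$ is independent of the key.
\item[$H_1$:] the text $y$ results from applying $K$ to watermarked output of $M$.
\end{enumerate}
The detection exponent is the Kullback--Leibler (KL) divergence between the two laws of the key given $y$. It governs the type II error at a fixed significance level.

\begin{theorem}[Informal]
\begin{enumerate}
\item For every $M$, $K$ and $y$, every unbiased watermark with leakage factor at most $L$ has detection exponent at most
\[
\log\sum_xM(x)K(y\mid x)-L\log\sum_xM(x)K(y\mid x)^{1/L}.
\]
For unedited text this equals $(L-1)\log(1/M(y))$.
\item The rule \eqref{eq:stable}, applied to whole texts, attains this bound for all $M$, $K$ and $y$. It is the only watermark that does so.
\item Suppose that a fraction $n^{-p}$ of $n$ tokens survives, that each NTP distribution puts mass at least $n^{-q}$ outside its top token, and that $L=1+n^{-s}$. If $2p+q+s<1$, the rule \eqref{eq:stable}, applied token by token, can be detected without knowing the model. If $2p+q+s>1$, no unbiased watermark with leakage factor at most $L$ can.
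\end{enumerate}
\end{theorem}

\noindent\textbf{Our Contributions.} We identify leakage of the model through the key as a cost of unbiased watermarking, and we solve the resulting optimization problem, including uniqueness of the optimizer (Theorem~\ref{thm:main}). The competing decoders are unrestricted: they may look ahead, correlate positions and use unlimited computation. The boundary $2p+q=1$ was derived by \citet{xie} and \citet{li2024} for two particular watermarks, both of which have $L=\infty$. We show that $L=2$ already attains it, and we find the boundary over all watermarks as $L\to1$ (Theorem~\ref{thm:sparse}). Finally, we show that infinite leakage can be exploited, by an efficient extraction attack that every finite $L$ rules out (Proposition~\ref{prop:extract}). Related work and all proofs are in the Appendix.

\section{Preliminaries}

\textbf{Unbiased Watermarking Schemes.} Fix a prompt and a length $n$, padding shorter responses. A \emph{model} is any distribution $M$ on $\cW^n$. A \emph{watermark} consists of a key $\xi$, whose law $\nu$ does not depend on the model, and, for each $M$, a distribution $Q_M$ on $\cW^n$ that is a measurable function of $\xi$. The text $X$ is drawn from $Q_M$. The watermark is \emph{unbiased} if $\bE Q_M=M$ for every $M$. Let $J_M$ be the joint law of $(\xi,X)$, so that $\KL(J_{M'}\|J_M)=\bE\,\KL(Q_{M'}\|Q_M)$.

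\begin{definition}
The \textbf{leakage factor} of an unbiased watermark is the smallest $L$ such that
\[
\KL(J_{M'}\|J_M)\le L\,\KL(M'\|M)\quad\text{for all models }M,M',
\]
and is $\infty$ if there is no such $L$.
\end{definition}

Data processing gives $L\ge1$, and ordinary sampling has $L=1$. The next lemma explains the definition. In it, $I$ denotes mutual information and $\Aff$ the Hellinger affinity.

\begin{lemma}\label{lem:meaning}
An unbiased watermark has leakage factor at most $L$ if and only if
\[
I(\Theta;X,\xi)\le L\,I(\Theta;X)
\]
whenever the model is determined by a finitely valued secret $\Theta$ independent of the key. In that case, $\Aff(J_M,J_{M'})\ge\Aff(M,M')^L$ for all $M,M'$.
\end{lemma}

Taking $M'$ to be a point mass shows that $L=\infty$ whenever, with positive probability, the key forbids a text that the model allows. This covers Gumbel-max, inverse transform sampling \citep{kuditipudi} and maximal coupling. A tournament among $k$ independent candidates per token \citep{dathathri} has $L\le k$, by data processing.

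\medskip\noindent\textbf{Stable Laws.} From now on $1<L<\infty$ and $\alpha=1/L$, unless stated otherwise. The variable $S>0$ satisfies $\bE e^{-\lambda S}=e^{-\lambda^\alpha}$. It can be generated from two uniform variables \citep{kanter}. For $L=2$ it is $1/(2N^2)$ with $N$ standard Gaussian. Multiplying Laplace transforms shows that, for independent copies $S_w$ and constants $a_w\ge0$,
\begin{equation}\label{eq:sum}
\sum_wa_w^LS_w\ \overset{d}{=}\ \Big(\sum_wa_w\Big)^LS .
\end{equation}
If $E$ is an independent standard exponential variable, then $\bP(E/S>\lambda)=e^{-\lambda^\alpha}$, so $(E/S)^\alpha$ is standard exponential too. Hence $\log S$ has all moments and, with $\gamma_0$ denoting Euler's constant,
\begin{equation}\label{eq:moments}
\bE S^{-1}=\Gamma(1+L),\qquad \bE\log S=(L-1)\gamma_0,\qquad \sigma_L^2:=\Var(\log S)=(L^2-1)\pi^2/6 .
\end{equation}
We write $c_a$ for the upper $a$-quantile of $S$.

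\section{Watermarking Scheme via Stable Laws}

\textbf{Setup.} We adopt the three-party protocol used by \citet{xie}. The provider gives the entire key to the detector. The user, who does not have the key, obtains a text and may edit it before it reaches the detector. We first treat the key as truly random and return to pseudorandom keys in Section~\ref{sec:key}.

\subsection{Decoding}

Fix a block length $b$ dividing $n$, put $m=n/b$, and write $x=(x_1,\dots,x_m)$ with $x_j\in\cW^b$. Algorithm~\ref{alg} applies \eqref{eq:stable} to one block at a time. The \emph{token-level} version, $b=1$, takes one pass over the vocabulary per token. The \emph{text-level} version, $b=n$, has one key variable $S_x$ per text and takes exponential time.

\begin{algorithm}[h]
\caption{Stable Decoding}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} Model $M$; key of independent copies $S_{j,z}$ of $S$, for $j\le m$ and $z\in\cW^b$
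\FOR{$j=1$ to $m$}
\STATE Let $P_j$ be the law under $M$ of block $j$ given $x_1,\dots,x_{j-1}$
\STATE Using private randomness, set $x_j=z$ with probability proportional to $P_j(z)^LS_{j,z}$
\ENDFOR
\STATE \textbf{return} $(x_1,\dots,x_m)$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:decode}
For every block length, the stable watermark is unbiased, and $\KL(J_{M'}\|J_M)=L\,\KL(M'\|M)$ for all models $M,M'$.
\end{proposition}

\subsection{Detection}

\textbf{Detection as Hypothesis Testing.} A test has \emph{level} $a\in(0,1)$ if it rejects every fixed text with probability at most $a$ over the key. Fix the received text $y$, put $g(x)=K(y\mid x)$, and assume $M(g)>0$. Given $y$, the key has law $\nu$ under $H_0$. Under $H_1$, Bayes' rule gives it the law $\nu_y$ with density $Q_M(g)/M(g)$ relative to $\nu$. Let $\beta(y)$ be the type II error given $y$. The \emph{detection exponent} and our proposed bound are
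\begin{align*}
D(M,g)&=\KL(\nu\|\nu_y)=\log M(g)-\bE\log Q_M(g),\\
\Psi_L(M,g)&=\log M(g)-L\log M(g^{1/L}).
\end{align*}
Neither changes when $g$ is rescaled, and every $g$ with values in $[0,1]$ comes from some editor. So we let $g$ range over all nonnegative functions with $M(g)>0$.

\begin{theorem}[Exact trade-off]\label{thm:main}
\begin{enumerate}
\item Every unbiased watermark with leakage factor at most $L$ satisfies $D(M,g)\le\Psi_L(M,g)$ for all $M$ and $g$. Consequently every level-$a$ test, even one that knows $M$ and $K$, has
\[
\beta(y)\ge\exp\Big(-\frac{\Psi_L(M,g)+\log2}{1-a}\Big).
\]
\item The text-level stable watermark satisfies $D(M,g)=\Psi_L(M,g)$ for all $M$ and $g$. The test that rejects when $\sum_xM(x)^Lg(x)S_x>c_aM(g^{1/L})^L$ has level $a$, and
\[
\beta(y)\le c_a\Gamma(1+L)\,e^{-\Psi_L(M,g)} .
\]
\item Suppose an unbiased watermark with leakage factor at most $L$ has $D(M_0,g)=\Psi_L(M_0,g)$ for one model $M_0$ of full support and all $g$. Then, for any models $M_1,\dots,M_k$, the vector $(Q_{M_1},\dots,Q_{M_k})$ has the same law as under the text-level stable watermark.
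\end{enumerate}
\end{theorem}

Thus the optimal decoder does not depend on which edits are anticipated. When $\Psi_L$ is large and $a=0.01$, the two bounds determine the best possible $\log\beta(y)$ to within about one percent. The theorem also shows that stochastic decoding is necessary, in a strong sense.

\begin{corollary}\label{cor:div}
If the leakage factor is at most $L$, then $\bE\Var_{Q_M}(f)\ge\Var_M(f)/L$ for every model $M$ and every statistic $f$ of the text. The text-level stable watermark gives equality.
\end{corollary}

The maximal coupling decoder is stochastic, but for a fixed green list its key determines the color of the first token. One such statistic is enough to make $L$ infinite.

\begin{remark}
The proof of part 1 compares $M$ with only one other model, $M'\propto Mg^{1/L}$. For unedited text, $M'$ is a model that has memorized $y$. Under heavy random substitution, $M'$ is $M$ slightly reweighted toward the tokens of $y$. Evidence for the watermark is therefore also evidence about which of these two models was used.
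\end{remark}

\noindent\textbf{Short Blocks.} In the basic cases, efficient decoders attain or approach the same bound.

\begin{proposition}\label{prop:block}
Consider the stable watermark with $m=n/b$ blocks.
\begin{enumerate}
\item For every model and every unedited text $y$, $D=\Psi_L=(L-1)\log(1/M(y))$. In particular this holds at the token level.
\item Suppose the editor acts on positions independently, and any two conditional laws of a block given its past agree pointwise up to a factor $\rho$. Then $D\ge\Psi_L-3Lm\log\rho$.
\end{enumerate}
\end{proposition}

For independent tokens $\rho=1$, so the token-level decoder is exactly optimal. For a Markov model of order $k$ with transition probabilities at least $\eta$, we may take $\rho=\eta^{-k}$, so the loss per token is $O(1/b)$.

\medskip\noindent\textbf{Sum Tests.} The test in Theorem~\ref{thm:main} uses the model, except on unedited text, where it reduces to $S_y>c_a$. The remaining tests in this section use only the text and the key.

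\begin{proposition}\label{prop:sum}
\begin{enumerate}
\item For any block length, reject when $\sum_{j\le m}\log S_{j,y_j}>m(L-1)\gamma_0+\sigma_L\sqrt{m/a}$. This test has level $a$. For every model and every unedited text,
\[
\beta(y)\le M(y)^{L-1}\exp\big(mC_L+\sigma_L\sqrt{m/a}\big),\qquad C_L=\log\Gamma(1+L)+(L-1)\gamma_0 .
\]
\item At the text level, let $\cB(y)$ be the set of texts that can be turned into $y$ by at most $r$ edits, and suppose $|\cB(y)|\le B$ for all $y$. The test that rejects when $\sum_{x\in\cB(y)}S_x>B^Lc_a$ has level $a$. Given a generated text $x$ with $M(x)\le1/2$, any editor making at most $r$ edits escapes it with probability at most $C(BM(x))^{L-1}$, where $C$ depends only on $L$ and $a$.
\end{enumerate}
\end{proposition}

The first exponent is within $O(1/b)$ per token of $\Psi_L$. The second equals $\Psi_L$ when $M$ is uniform and the editor outputs a uniform point of a Hamming ball.

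\medskip\noindent\textbf{Sparse Mixture Detection.} We now turn to heavily edited text. Fix a vocabulary with $|\cW|\ge2$, and consider the following alternative.
\begin{enumerate}
\item[$H_1^{(\mathrm{mix})}$:] the text is watermarked output of an unknown model all of whose NTP distributions satisfy $\max_wP_t(w)\le1-\Delta_n$. Each token is then independently kept with probability $\varepsilon_n$, and otherwise replaced by a uniformly random token.
\end{enumerate}
For the token-level stable watermark we use a smoothed form of higher criticism \citep{donoho}. Put $\kappa=2-2^\alpha$ and $k_n=\lceil\log_2n\rceil$, and define
\[
h_\gamma(S)=e^{-\gamma}-e^{-\gamma^LS},\qquad
\mathrm{HC}_n=\max_{\gamma\in\{2^{-1},\dots,2^{-k_n}\}}\frac{\sum_{t=1}^nh_\gamma(S_{t,y_t})}{\sqrt{n\kappa\gamma}} .
\]
Below, the type I error is maximized over texts and the type II error over the models in $H_1^{(\mathrm{mix})}$.

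\begin{theorem}[Detection boundary]\label{thm:sparse}
Let $0<p,q<1$ and $s\ge0$. Put $\varepsilon_n=n^{-p}$, $\Delta_n=n^{-q}$ and $L=1+n^{-s}$.
\begin{enumerate}
\item If $2p+q+s<1$, then for the token-level stable watermark, both errors of the test that rejects when $\mathrm{HC}_n\ge k_n$ tend to $0$.
\item If $2p+q+s>1$, then for every unbiased watermark with leakage factor at most $L$ and every test, the sum of the two errors is at least $1-o(1)$.
\end{enumerate}
\end{theorem}

The test does not use $p$ or $q$. Whenever $2p+q<1$, we can choose $s>0$. Reliable detection is then compatible with a key that increases the information about the model by a vanishing fraction.

\subsection{Watermark Key}\label{sec:key}

In practice the variables $S_{t,w}$ would be computed by hashing the preceding tokens, with ordinary sampling at repeated contexts \citep{dathathri}. Treat the hash as a random function. The proof of Proposition~\ref{prop:decode} then shows that a response is still unbiased and has leakage factor at most $L$, since each step multiplies the divergence by either $L$ or $1$. If the key is reused for prompts chosen independently of it, the responses are independent given the key. Their divergences add, so the bound for each pair of models persists. Our detection results are stated for keys indexed by position or by whole text.

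There is also a guarantee for each individual key. Directly from \eqref{eq:stable},
\begin{equation}\label{eq:lip}
\rho^{-1}P\le P'\le\rho P\quad\Longrightarrow\quad\rho^{-2L}Q_P\le Q_{P'}\le\rho^{2L}Q_P .
\end{equation}
So a sampling step that is $\epsilon$-differentially private remains $2L\epsilon$-differentially private against a holder of the key.

\section{Model Extraction with the Key}

We now show what infinite leakage can cost. Suppose the NTP distribution is proportional to $\exp\langle\theta,\phi(\text{context},w)\rangle$, where the features $\phi$ are known and $\theta\in\mathbb R^d$ is secret. An example is a private output layer on a public network. The detector sees $N$ i.i.d.\ prompts, one response to each, and their independent keys. The \emph{loss} of an estimate $\hat\theta$ is the total variation distance between the laws of the whole response under $\hat\theta$ and $\theta$, averaged over a new prompt.

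\begin{proposition}\label{prop:extract}
\begin{enumerate}
\item Under the Gumbel-max watermark, one convex quadratic program gives an estimate with expected loss at most $d/(N+1)$, for all features, prompt distributions, vocabularies and response lengths. The same holds for maximal coupling on a binary vocabulary with one green token.
\item There are features and a prompt distribution, with one-token binary responses, for which the following holds whenever $N\ge d$. Under any unbiased watermark with leakage factor at most $L\in[1,\infty)$, every estimate has worst-case expected loss at least $\frac1{12}\sqrt{d/(LN)}$.
\end{enumerate}
\end{proposition}

Thus loss $\delta$ can require order $d/\delta^2$ ordinary responses, while $d/\delta$ responses suffice with the Gumbel-max key. The stable watermark restores the $d/\delta^2$ requirement up to the factor $L$.

\section{Conclusions}

An unbiased watermark is detectable only to the extent that its key reveals something about the model. We found the exact relation between the two for every model and editor, and showed that stable decoding is its unique optimizer. Our results are theoretical, and we have not evaluated the decoder on real language models. Two questions remain open: whether the bound can be approached efficiently for general models under insertions and deletions, and what the exact exponent is under general edits when the detector does not know the model.

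\begin{thebibliography}{99}\small
\bibitem[Aaronson(2023)]{aaronson} S. Aaronson. Watermarking of large language models. Talk at the Simons Institute, 2023.
\bibitem[Blanchet et~al.(2026)]{blanchet} J. Blanchet, T. Cai, X. Li, H. Liu, Q. Long, and W. Su. Optimal watermark localization in mixed-source large language model texts. arXiv:2608.14906.
\bibitem[Calafiore and Campi(2005)]{calafiore} G. Calafiore and M. Campi. Uncertain convex programs: randomized solutions and confidence levels. \emph{Mathematical Programming}, 2005.
\bibitem[Cardell(1997)]{cardell} N. S. Cardell. Variance components structures for the extreme-value and logistic distributions with application to models of heterogeneity. \emph{Econometric Theory}, 1997.
\bibitem[Carlini et~al.(2024)]{carlini} N. Carlini et al. Stealing part of a production language model. \emph{ICML}, 2024.
\bibitem[Dathathri et~al.(2024)]{dathathri} S. Dathathri et al. Scalable watermarking for identifying large language model outputs. \emph{Nature}, 2024.
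\bibitem[Donoho and Jin(2004)]{donoho} D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. \emph{Annals of Statistics}, 2004.
\bibitem[Finlayson et~al.(2024)]{finlayson} M. Finlayson, X. Ren, and S. Swayamdipta. Logits of API-protected LLMs leak proprietary information. arXiv:2403.09539.
\bibitem[Fu et~al.(2024)]{fu} J. Fu et al. GumbelSoft: Diversified language model watermarking via the GumbelMax-trick. \emph{ACL}, 2024.
\bibitem[Gloaguen et~al.(2026)]{automark} T. Gloaguen, R. Staab, and M. Vechev. AutoMark: Enabling autoresearch to discover better LLM watermarks. arXiv:2609.37310.
\bibitem[He et~al.(2026)]{he} H. He, Y. Liu, Z. Shen, Z. Wang, Y. Mao, and Y. Bu. Fundamental limits of statistical watermarking for LLMs with fixed and optimizable common randomness. arXiv:2611.19305.
\bibitem[Huang et~al.(2023)]{huang} B. Huang et al. Towards optimal statistical watermarking. arXiv:2312.07930.
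\bibitem[Kamath(2015)]{kamath} S. Kamath. Reverse hypercontractivity using information measures. \emph{Allerton}, 2015.
\bibitem[Kanter(1975)]{kanter} M. Kanter. Stable densities under change of scale and total variation inequalities. \emph{Annals of Probability}, 1975.
\bibitem[Karvonen et~al.(2025)]{karvonen} A. Karvonen et al. DiFR: Inference verification despite nondeterminism. arXiv:2511.20621.
\bibitem[Kingman(1975)]{kingman} J. F. C. Kingman. Random discrete distributions. \emph{Journal of the Royal Statistical Society B}, 1975.
\bibitem[Kirchenbauer et~al.(2023)]{kirchenbauer} J. Kirchenbauer et al. A watermark for large language models. \emph{ICML}, 2023.
\bibitem[Kuditipudi et~al.(2023)]{kuditipudi} R. Kuditipudi, J. Thickstun, T. Hashimoto, and P. Liang. Robust distortion-free watermarks for language models. arXiv:2307.15593.
\bibitem[Li et~al.(2024)]{li2024} X. Li, F. Ruan, H. Wang, Q. Long, and W. Su. Robust detection of watermarks for large language models under human edits. arXiv:2411.13868.
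\bibitem[Li et~al.(2025)]{li2025} X. Li, F. Ruan, H. Wang, Q. Long, and W. Su. A statistical framework of watermarks for large language models: Pivot, detection efficiency and optimal rules. \emph{Annals of Statistics}, 2025.
\bibitem[Li et~al.(2026)]{textgrain} X. Li et al. textGrain: Entropy-calibrated watermarking for language model text. arXiv:2612.12290.
\bibitem[Milis et~al.(2026)]{milis} G. Milis, T. Sander, T. Sou\v{c}ek, H. Huang, and P. Fernandez. Could LLM watermark detection be public? arXiv:2610.12106.
\bibitem[Palomar and Verd\'u(2008)]{palomar} D. Palomar and S. Verd\'u. Lautum information. \emph{IEEE Transactions on Information Theory}, 2008.
\bibitem[Panchenko(2013)]{panchenko} D. Panchenko. \emph{The Sherrington--Kirkpatrick Model}. Springer, 2013.
\bibitem[Rinberg et~al.(2025)]{rinberg} R. Rinberg et al. Verifying LLM inference to detect model weight exfiltration. arXiv:2511.02620.
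\bibitem[Sander et~al.(2026)]{textseal2} T. Sander et al. TextSeal2: Distortion-free LLM watermarking with copula mixing and memoryless races. arXiv:2610.40613.
\bibitem[Xie et~al.(2024)]{xie} Y. Xie, X. Li, T. Mallick, W. Su, and R. Zhang. Debiasing watermarks for large language models via maximal coupling. arXiv:2411.11203.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Stochastic Watermarking Schemes and Related Works}

Several watermarks besides that of \citet{xie} keep some randomness once the key is fixed. They use tournaments \citep{dathathri}, a softmax with Gumbel offsets \citep{fu}, a Gaussian copula \citep{automark,textseal2}, or entropy-regularized optimal transport \citep{textgrain}. The last two are the closest to ours. The copula also splits Gumbel noise into a keyed part and a private part, and \eqref{eq:stable} has the form of an entropic transport plan whose scaling factors are explicit. Those works calibrate the watermark by the diversity or entropy that the key removes. This does not control leakage: applying Gumbel-max at a keyed one percent of positions removes one percent of the entropy and has $L=\infty$.

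\citet{huang} and \citet{he} characterize the smallest type II error under distortion constraints, with no constraint on leakage. The boundaries of \citet{xie}, \citet{li2024} and \citet{blanchet} optimize the test for a given watermark. \citet{karvonen} and \citet{rinberg} use a shared sampling seed to verify inference, and so exploit, for a different purpose, the same sensitivity as Proposition~\ref{prop:extract}. To our knowledge, the trade-off between leakage and detection has not been determined before, and the rule \eqref{eq:stable} has not been used as a watermark.

Our tools are classical. Normalized stable weights appear in \citet{kingman}, and the splitting of a Gumbel variable by a stable one underlies nested logit models \citep{cardell}. The third identity in Lemma~\ref{lem:one} is a finite form of a standard computation for Poisson--Dirichlet weights \citep{panchenko}. The average of $D$ over received texts is the lautum information of \citet{palomar}. The inequality $D\le\Psi_L$ is a form of reverse hypercontractivity, and deriving such inequalities from divergence inequalities is a known technique \citep{kamath}. Proposition~\ref{prop:extract} uses the leave-one-out argument of \citet{calafiore} and Assouad's method.

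\subsection{Proofs for the Decoding Scheme}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
By \eqref{eq:sum}, $\sum_wP_w^Lg(w)S_w$ has the law of $P(g^\alpha)^LS$, and $Z_P$ has the law of $S$. Subtracting their expected logarithms gives the third identity.

Apply that identity to $g=e^{tf}$ and differentiate at $t=0$. The derivative of $\log Q_P(e^{tf})$ is bounded by $\max|f|$, so it commutes with the expectation. We get $\bE Q_P(f)=P(f)$ for all $f$, which is the first identity.

If $P'\ll P$, then
\[
\KL(Q_{P'}\|Q_P)=L\sum_{w:P'_w>0}Q_{P'}(w)\log\frac{P'_w}{P_w}+\log Z_P-\log Z_{P'} .
\]
The last two terms cancel in expectation, so the first identity gives the second. If $P'\not\ll P$, both sides of the second identity are infinite.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decode}]
The variables $S_{j,\cdot}$ are independent of the first $j-1$ generated blocks. By Lemma~\ref{lem:one}, block $j$ therefore has conditional law $P_j$, and the watermark is unbiased.

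If $M'\not\ll M$, both divergences are infinite. Otherwise, the chain rule for a fixed key gives
\[
\KL(J_{M'}\|J_M)=\sum_j\bE\,\KL(Q_{P'_j}\|Q_{P_j}),
\]
where the prefix is generated by the watermarked $M'$. That prefix is distributed as under $M'$ and is independent of $S_{j,\cdot}$. By Lemma~\ref{lem:one}, the sum equals $L\sum_j\bE\,\KL(P'_j\|P_j)=L\,\KL(M'\|M)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:meaning}]
Mutual information is the minimum, over reference laws, of the average divergence from the conditional laws to the reference. If the leakage factor is at most $L$, put $\bar M=\bE M_\Theta$. Then
\[
I(\Theta;X,\xi)\le\bE\,\KL(J_{M_\Theta}\|J_{\bar M})\le L\,\bE\,\KL(M_\Theta\|\bar M)=L\,I(\Theta;X).
\]
Conversely, let $\Theta$ select $M'$ with probability $t$ and $M$ otherwise. Then
\[
t\,\KL\big(J_{M'}\,\|\,tJ_{M'}+(1-t)J_M\big)\le I(\Theta;X,\xi)\le L\,I(\Theta;X)\le Lt\,\KL(M'\|M).
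\]
Divide by $t$, let $t\to0$, and use the lower semicontinuity of the divergence.

For the last claim, assume $\Aff(M,M')>0$ and put $R=\sqrt{MM'}/\Aff(M,M')$. By Jensen's inequality,
\[
-2\log\Aff(J_M,J_{M'})\le\KL(J_R\|J_M)+\KL(J_R\|J_{M'})\le L\big(\KL(R\|M)+\KL(R\|M')\big).
\]
The right side equals $-2L\log\Aff(M,M')$.
\end{proof}

\subsection{Proofs for the Detection Scheme}

\subsubsection{The Exact Trade-off.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part 1.} Define the model $M'=Mg^\alpha/M(g^\alpha)$. Then
\begin{equation}\label{eq:a}
L\,\KL(M'\|M)=M'(\log g)-L\log M(g^\alpha)<\infty .
\end{equation}
The leakage bound makes $\KL(Q_{M'}\|Q_M)$ integrable, so $Q_{M'}\ll Q_M$ almost surely. By unbiasedness, $Q_{M'}$ is almost surely supported on $\{g>0\}$. Hence $Q_M(g)>0$ almost surely, and we may define the distribution $Q_M^g=Q_Mg/Q_M(g)$. For almost every key,
\[
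\KL(Q_{M'}\|Q_M)=\KL(Q_{M'}\|Q_M^g)+Q_{M'}(\log g)-\log Q_M(g).
\]
Each of the three summands is bounded below and their sum is integrable, so each is integrable. Taking expectations and using $\bE Q_{M'}=M'$ gives
\begin{equation}\label{eq:b}
\KL(J_{M'}\|J_M)=\bE\,\KL(Q_{M'}\|Q_M^g)+M'(\log g)-\bE\log Q_M(g).
\end{equation}
Subtracting \eqref{eq:b} from \eqref{eq:a} and rearranging yields
\begin{equation}\label{eq:gap}
\Psi_L(M,g)-D(M,g)=\big[L\,\KL(M'\|M)-\KL(J_{M'}\|J_M)\big]+\bE\,\KL(Q_{M'}\|Q_M^g).
\end{equation}
Both terms on the right are nonnegative, so $D\le\Psi_L$.

A level-$a$ test accepts $H_0$ at $y$ with some probability $u\ge1-a$ under $\nu$, and with probability $\beta=\beta(y)$ under $\nu_y$. Data processing gives
\[
D\ge u\log\frac u\beta+(1-u)\log\frac{1-u}{1-\beta}\ge(1-a)\log\frac1\beta-\log2 .
\]

\emph{Part 2.} The equality $D=\Psi_L$ is the third identity of Lemma~\ref{lem:one}, applied on $\cW^n$. Put
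\[
T=\frac{\sum_xM(x)^Lg(x)S_x}{M(g^\alpha)^L}.
\]
By \eqref{eq:sum}, both $T$ and $Z_M$ have the law of $S$ under $\nu$. In particular the test has level $a$. The density of $\nu_y$ is $Q_M(g)/M(g)=e^{-\Psi_L}T/Z_M$. By \eqref{eq:moments},
\[
\beta(y)=e^{-\Psi_L}\,\bE\Big[\frac{T}{Z_M}\mathbf 1\{T\le c_a\}\Big]\le e^{-\Psi_L}c_a\Gamma(1+L).
\]

\emph{Part 3.} Given any model $M$, apply \eqref{eq:gap} to the base model $M_0$ and $g=(M/M_0)^L$. The reweighted model is then $M$ itself. The left side of \eqref{eq:gap} vanishes, so its last term does too. Thus, almost surely,
\begin{equation}\label{eq:rigid}
Q_M(x)\ \propto\ \big(M(x)/M_0(x)\big)^LQ_{M_0}(x).
\end{equation}
The stable watermark also satisfies \eqref{eq:rigid}. It therefore suffices to show that $Q_{M_0}$ has the same law under both watermarks.

Take $g=1+tf$ with $|t|\max|f|<1$. By the assumption and part 2, the function
\[
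\bE\log\big(1+tQ_{M_0}(f)\big)=\sum_{k\ge1}\frac{(-1)^{k+1}t^k}{k}\,\bE\big[Q_{M_0}(f)^k\big]
\]
is the same for both. So the bounded variable $Q_{M_0}(f)$ has the same moments, and hence the same law. Since $f$ is arbitrary, the Cram\'er--Wold theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:div}]
The smooth function $t\mapsto\bE\log Q_M(e^{tf})-L\log M(e^{tf/L})$ is nonnegative by Theorem~\ref{thm:main} and vanishes at $0$. Its second derivative there, $\bE\Var_{Q_M}(f)-\Var_M(f)/L$, is therefore nonnegative. For the text-level stable watermark the function is identically zero.
\end{proof}

\subsubsection{Short Blocks and Sum Tests.}

For a fixed unedited text $y$, let $P_j$ be the conditional block laws along $y$. The density of $\nu_y$ is
\begin{equation}\label{eq:density}
\frac{Q_M(y)}{M(y)}=M(y)^{L-1}\prod_{j=1}^m\frac{S_{j,y_j}}{Z_{P_j}} .
\end{equation}
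Under $\nu$, the variables $Z_{P_1},\dots,Z_{P_m}$ are independent copies of $S$.

\begin{proof}[Proof of Proposition~\ref{prop:block}]
Part 1 follows by taking expected logarithms in \eqref{eq:density}.

For part 2, choose one conditional law $\bar P_j$ for each block, and let $\bar M$ be their product. Then $\bar M\le\rho^mM$, and \eqref{eq:lip} gives $Q_M\le\rho^{2Lm}Q_{\bar M}$. Both $g$ and $Q_{\bar M}$ factor over blocks, so Lemma~\ref{lem:one} gives $\bE\log Q_{\bar M}(g)=L\log\bar M(g^\alpha)$. Therefore
\[
\bE\log Q_M(g)\le L\log\bar M(g^\alpha)+2Lm\log\rho\le L\log M(g^\alpha)+3Lm\log\rho. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sum}]
In part 1, the level follows from \eqref{eq:moments} and Chebyshev's inequality. When the test accepts, $\prod_jS_{j,y_j}\le\exp(m(L-1)\gamma_0+\sigma_L\sqrt{m/a})$. Integrate \eqref{eq:density} over this event and use $\bE\prod_jZ_{P_j}^{-1}=\Gamma(1+L)^m$.

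In part 2, the level follows from \eqref{eq:sum}. The editor can escape only if $S_x\le\tau:=B^Lc_a$. Given $X=x$, this event has probability $M(x)^{L-1}\bE[S_xZ_M^{-1}\mathbf 1\{S_x\le\tau\}]$. Dropping the term for $x$ from $Z_M$ leaves a variable that is independent of $S_x$ and distributed as $(1-M(x))^LS$. Also $\min(S,\tau)\le2\tau(1-e^{-S/\tau})$, so $\bE\min(S,\tau)\le2\tau^{1-\alpha}$. The probability is thus at most
\[
M(x)^{L-1}\cdot2^L\Gamma(1+L)\cdot2\tau^{1-\alpha}=2^{L+1}\Gamma(1+L)c_a^{1-\alpha}\,(BM(x))^{L-1}. \qedhere
\]
\end{proof}

\subsubsection{Higher Criticism.}

We need moment bounds that remain accurate as $L\to1$.

\begin{lemma}\label{lem:drift}
Let $0<\gamma\le1/2$ and $h=h_\gamma$. Then $\bE h(S)=0$ and $\bE h(S)^2\le\kappa\gamma$. If $\max_wP_w\le1-\gamma$ and $W$ is drawn from $Q_P$, then
\[
\mu:=\bE h(S_W)\ge\kappa\gamma/6\qquad\text{and}\qquad\bE h(S_W)^2\le2\mu+\kappa\gamma .
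\]
\end{lemma}

\begin{proof}
The Laplace transform of $S$ gives $\bE h(S)=0$ and
\[
C(\gamma,u):=\Cov\big(e^{-\gamma^LS},e^{-u^LS}\big)=e^{-(\gamma^L+u^L)^\alpha}-e^{-\gamma-u}.
\]
In particular $\bE h(S)^2=e^{-2^\alpha\gamma}-e^{-2\gamma}\le\kappa\gamma$. The triangle inequality in $\ell_L$ gives
\[
(\gamma^L+u^L)^\alpha\le2^\alpha\min(\gamma,u)+|\gamma-u|=\gamma+u-\kappa\min(\gamma,u).
\]
Hence $C(\gamma,u)\ge\kappa\min(\gamma,u)e^{-\gamma-u}$.

Fix $w$ with $P_w>0$ and put $r=(1-P_w)/P_w$. By \eqref{eq:sum}, with $S'$ a copy of $S$,
\[
\varphi_w(z):=\bP(W=w\mid S_w=z)=\bE\frac{z}{z+r^LS'}=1-\bE e^{-zU},
\]
where, given $S'$, the variable $U$ is exponential with rate $r^LS'$. Since $\bP(U>v)=e^{-rv^\alpha}$, the variable $U^\alpha$ is exponential with rate $r$. So $\varphi_w(z)=1-\int_0^\infty re^{-ru}e^{-u^Lz}\,du$, and
\begin{align*}
\bE[h(S)\varphi_w(S)]&=\int_0^\infty re^{-ru}C(\gamma,u)\,du
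\ge\kappa e^{-\gamma}\int_0^\infty re^{-u/P_w}\min(\gamma,u)\,du\\
&=\kappa e^{-\gamma}(1-P_w)P_w(1-e^{-\gamma/P_w})
\ge\kappa e^{-1/2}(1-e^{-1})(1-P_w)\min(P_w,\gamma).
\end{align*}
Now $\mu$ is the sum of these expectations over $w$. Omit one most likely token. The others have $P_w\le1/2$ and total mass at least $\gamma$, so the sum of $(1-P_w)\min(P_w,\gamma)$ over them is at least $\gamma/2$. Since $e^{-1/2}(1-e^{-1})/2>1/6$, we obtain $\mu\ge\kappa\gamma/6$.

Finally, $\psi=2h-h^2$ is increasing, because $h$ is increasing and $h<1$. Each $\varphi_w$ is increasing too, and increasing functions of one variable are positively correlated. Thus
\[
\bE\psi(S_W)=\sum_w\bE[\psi(S)\varphi_w(S)]\ge\bE\psi(S)\ge-\kappa\gamma,
\]
which is the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}, part 1]
Under $H_0$, each of the $k_n$ normalized sums has mean $0$ and variance at most $1$. By Chebyshev's inequality and a union bound, the type I error is at most $1/k_n$.

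For large $n$ there is a grid point $\gamma\in(\Delta_n/2,\Delta_n]$. Under $H_1^{(\mathrm{mix})}$, put $A_t=h_\gamma(S_{t,y_t})$, so that $|A_t|\le1$. Let $\bE_t$ denote expectation given all key variables, tokens and edits before position $t$. A replacement token is independent of $S_{t,\cdot}$, so Lemma~\ref{lem:drift} gives
\[
d_t:=\bE_tA_t\ge\varepsilon_n\kappa\gamma/6,\qquad\bE_tA_t^2\le2d_t+\kappa\gamma .
\]
Take $\lambda=\varepsilon_n/24$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,
\[
\bE_te^{-\lambda A_t}\le1-\lambda d_t+\lambda^2(2d_t+\kappa\gamma)\le1-\lambda d_t/2+\lambda^2\kappa\gamma\le1-\lambda^2\kappa\gamma .
\]
Put $z_n=\lambda\sqrt{n\kappa\gamma}$. Iterating this bound and applying Markov's inequality gives
\[
\bP(\mathrm{HC}_n<k_n)\le\exp(k_nz_n-z_n^2).
\]
By convexity $2^\alpha\le1+\alpha$, so $\kappa\ge1-\alpha\ge n^{-s}/2$. Hence $z_n^2\ge n^{1-2p-q-s}/2304$. The bound therefore tends to $0$, uniformly over the models.
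\end{proof}

\subsubsection{Undetectability.}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}, part 2]
Write $V=|\cW|$, $\varepsilon=\varepsilon_n$ and $\Delta=\Delta_n$. Take $n$ so large that $\varepsilon V\le1/3$ and $\Delta\le1/2$. For $v\in\cW^n$, let $M_v$ have independent tokens, where token $t$ equals $v_t$ with probability $1-\Delta$ and is otherwise uniform on the other tokens. Each $M_v$ is allowed in $H_1^{(\mathrm{mix})}$.

Let $\bP_0$ be the law of $(\xi,y)$ when $y$ is uniform and independent of the key. Let $\bP_1$ be its law under $H_1^{(\mathrm{mix})}$ with model $M_v$, for a uniformly random $v$. By Pinsker's inequality, it suffices to show that $\KL(\bP_0\|\bP_1)\to0$. The likelihood ratio is $\Lambda=\bE_vQ_{M_v}(g)$, where
\[
g(w_{1:n})=\prod_tg_t(w_t),\qquad g_t(w)=1-\varepsilon+\varepsilon V\,\mathbf 1\{w=y_t\}\in[2/3,4/3].
\]
Fix $y$, and let $P_t$ be the law of token $t$ under $M_v$. The map $(\ell_v)\mapsto\log\bE_ve^{\ell_v}$ is convex and increasing. Jensen's inequality and part 1 of Theorem~\ref{thm:main} therefore give
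\begin{equation}\label{eq:pool}
\bE_\xi\log\Lambda\ge\log\bE_v\exp\big(\bE_\xi\log Q_{M_v}(g)\big)\ge\log\bE_vM_v(g^\alpha)^L=\sum_t\log\bE_vP_t(g_t^\alpha)^L .
\end{equation}

For $z\in[1/2,2]$, Taylor's theorem gives $z^\alpha\ge1+\alpha(z-1)-2\alpha(1-\alpha)(z-1)^2$. Apply this to $z=g_t/P_t(g_t)$, average under $P_t$, and use Bernoulli's inequality:
\[
P_t(g_t^\alpha)^L\ge P_t(g_t)-2(1-\alpha)\frac{\Var_{P_t}(g_t)}{P_t(g_t)}\ge P_t(g_t)-3(1-\alpha)V^2\varepsilon^2\Delta .
\]
The last step uses $P_t(g_t)\ge2/3$ and $P_t(y_t)(1-P_t(y_t))\le\Delta$. Since $\bE_vP_t$ is uniform, $\bE_vP_t(g_t)=1$. Substitute into \eqref{eq:pool}, average over $y$, and use $1-\alpha\le n^{-s}$:
\[
\KL(\bP_0\|\bP_1)\le-n\log\big(1-3V^2n^{-2p-q-s}\big)\to0. \qedhere
\]
\end{proof}

\subsection{Proof for Model Extraction}

\begin{proof}[Proof of Proposition~\ref{prop:extract}]
\emph{Part 1.} Gumbel-max selects the token maximizing $\langle\theta,\phi(\text{context},w)\rangle+G_{t,w}$, where the Gumbel variables $G_{t,w}$ belong to the key. Binary maximal coupling selects the green token when its logit exceeds that of the red token by at least $\log(\zeta_t/(1-\zeta_t))$. In both cases, response $i$ and its key give finitely many linear inequalities satisfied by $\theta$. Let $C_i$ be the closed polyhedron they define, and let $\hat\theta$ be the point of least Euclidean norm in $C_1\cap\dots\cap C_N$.

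Add an independent sample $N+1$, and let $\theta^*$ be the least-norm point of the intersection of all $N+1$ polyhedra. By the optimality conditions and Carath\'eodory's theorem for cones, $\theta^*$ is a nonnegative combination of the inward normals of at most $d$ active constraints. If sample $i$ contributes none of these, then $\theta^*$ remains the unique optimum after sample $i$ is removed, and it lies in $C_i$. So at most $d$ samples are violated by the estimate computed from the others. Exchangeability gives $\bP(\hat\theta\notin C_{N+1})\le d/(N+1)$.

The last prompt and key are independent of $\hat\theta$. Running the decoder on them with parameters $\hat\theta$ and $\theta$ therefore couples the two response laws, and ties have probability zero. If $\hat\theta\in C_{N+1}$, the two runs agree at every step, by induction on the step. The coupling inequality bounds the expected loss by $d/(N+1)$.

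\emph{Part 2.} Let the prompt $j$ be uniform on $\{1,\dots,d\}$, with $\phi(j,1)=e_j$ and $\phi(j,0)=0$. Put $\delta=\sqrt{d/(32LN)}\le1/4$. Consider the $2^d$ parameters for which $\pi_j:=\bP(1\mid j)=1/2\pm\delta$. The two Bernoulli laws have divergence $2\delta\log\frac{1+2\delta}{1-2\delta}\le16\delta^2$.

If two parameters differ in one sign, the divergence between the laws of all the data, including the keys, is at most $(N/d)\cdot L\cdot16\delta^2=1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. For such a pair, differing in coordinate $j$, the two expected values of $|\hat\pi_j-\pi_j|$ sum to at least $2\delta(1-1/2)=\delta$. The loss is $d^{-1}\sum_j|\hat\pi_j-\pi_j|$, so its average over the $2^d$ parameters is at least $\delta/2\ge\frac1{12}\sqrt{d/(LN)}$.
\end{proof}

\end{document}
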